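# The Optimal Rate of Hybrid Jacobian and Gauss-Seidel ADMM for Decentralized Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Xiao and Skoglund solve decentralized regularized multi-task learning (DRMTL) with a hybrid Jacobian and Gauss-Seidel alternating direction method of multipliers (ADMM). Their convergence theorem needs one proximal weight that grows with the number of agents and another of order $C^2/m$, where $C$ is the smoothness constant of the losses and $m$ is the regularization weight. It comes with an $O(1/k)$ ergodic rate. We first give a weaker, local condition under which the same algorithm converges linearly. It lowers $C^2/m$ to $C^{3/2}/m^{1/2}$, permits a zero private weight, and is sharp up to an absolute constant. We then show that, with equal regularization weights, a suitable tuning has time constant $O(\kappa\chi^{1/4}+\sqrt{\kappa\chi})$ on every connected network, where $\kappa=C/m$ and $\chi$ is the condition number of the graph Laplacian. Finally, we prove that on every vertex-transitive network no choice of parameters common to the agents achieves a smaller order.

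## I. Introduction

In DRMTL, each agent learns a model with a part shared by the network and a part of its own [1], [2]. Ye, Xiao and Skoglund [1] use this model to predict content preference in caching networks. Their ADMM runs in parallel across agents and sequentially within each agent. The proximal terms that stabilize the iteration also slow it down, so it matters how small they can be.

### A. Background

For separable objectives, Jacobi-proximal ADMM is analyzed in [3]. The optimal proximal factor $(2+\gamma)/4$, for dual step factor $\gamma$, is due to He, Ma and Yuan [4]. Linear convergence for smooth, strongly convex, separable objectives is proved in [5], and for decentralized ADMM in [6].

In DRMTL the shared and private blocks are coupled through the loss. Quadratic coupling is treated in [7], [8]. For general smooth coupling, [9] changes the method by majorizing the objective, while [10] assumes an error bound and a sufficiently small dual step. The closest result for exact block minimization is that of Gao and Zhang [11]. They obtain an $O(1/k)$ rate when one block is $m$-strongly convex and has a proximal weight above $C+C^2/m$.

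Theorem 1 of [1] combines conditions of the types in [3] and [11]. In the notation of Section II, it requires numbers $\epsilon_i\in(0,1)$ with
$$\tau_i>\rho\Big(\frac1{\epsilon_i}-1\Big)d_i,\qquad \sum_i\epsilon_i<2-\gamma,\qquad \zeta_i>\frac{C_i}{m}(C_i+m).\tag{1}$$

### B. Motivation

A sharper analysis under (1) would not make the algorithm fast. As Section IV shows, these parameters force a worst-case time constant of order at least $\kappa^2+\sqrt{N\kappa\chi}$ on vertex-transitive networks of $N$ identically tuned agents. The convergence region itself has to be enlarged. Our contributions are as follows.

- We replace (1) by a strictly weaker local condition and prove a linear rate for the iterates (Theorem 1 and Corollary 1).
- We prove a second condition, which uses the spectral gap and does not deteriorate as $m\to0$ (Theorem 2).
- We show that both conditions are sharp up to absolute constants (Proposition 2). We also determine the optimal order of the time constant, $\kappa\chi^{1/4}+\sqrt{\kappa\chi}$ (Theorem 3).

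Several tools come from earlier work. Including the augmented Lagrangian in a potential follows [10], and the cross term in Appendix B is a standard device of hypocoercivity [12]. Theorem 2 uses Zames–Falb multipliers [13] with exponential weights [14]. The additional ingredient there is a causal multiplier whose phase nearly vanishes at the resonances of the network. The counterexamples use rotating orbits, as in the heavy-ball analysis of [15], and smooth convex interpolation [16].

Section II presents the model and the local condition. Section III gives the network-aware condition and the lower bounds. Section IV compares the results with [1], and Section V concludes. We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$, and $X\asymp Y$ if also $Y\lesssim X$.

## II. System Model and Local Convergence Conditions

### A. Problem Formulation

Let $\mathcal G$ be an undirected graph with $N\ge2$ agents of degrees $d_i$. Agent $i$ holds a copy $x_i\in\mathbb R^n$ of the shared weights and private weights $y_i\in\mathbb R^n$, denoted $\check{\boldsymbol w}_i$ and $\hat{\boldsymbol w}_i$ in [1]. With $z=(x,y)$ and $f(z)=\sum_if_i(x_i,y_i)$, the problem is
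$$\min_{x,y}\ F(z):=f(z)+\frac{\mu_1}2\|x\|^2+\frac m2\|y\|^2\quad\text{s.t.}\quad Ax=0.\tag{P1}$$
Here $\mu_1\ge0$, $m=\mu_2>0$, and $A=[A_1,\dots,A_N]$ is the oriented incidence matrix tensored with $I_n$. Put $L=A^TA$. The graph Laplacian has eigenvalues $0=s_1\le s_2\le\dots\le s_N$, and $\chi=s_N/s_2$.

**Algorithm 1** ([1]). Fix $\rho>0$, $0<\gamma<2$ and $\tau_i,\zeta_i\ge0$. Start from any $x^0,y^0$ and $\lambda^0=0$, and repeat
$$\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i}\ f_i(x_i,y_i^k)+\tfrac{\mu_1}2\|x_i\|^2+\langle\lambda^k,A_ix_i\rangle+\tfrac\rho2\Big\|A_ix_i+\sum_{j\ne i}A_jx_j^k\Big\|^2+\tfrac{\tau_i}2\|x_i-x_i^k\|^2,\\
\lambda^{k+1}&=\lambda^k+\gamma\rho Ax^{k+1},\\
y_i^{k+1}&=\arg\min_{y_i}\ f_i(x_i^{k+1},y_i)+\tfrac m2\|y_i\|^2+\tfrac{\zeta_i}2\|y_i-y_i^k\|^2.
\end{aligned}$$

Set $\beta=\gamma\rho$, $t_i=\tau_i+\rho d_i$, $G=\operatorname{blkdiag}(t_iI)$ and $Q=\operatorname{blkdiag}(\zeta_iI)$. We often omit the index $k$, mark $k\pm1$ by superscripts $\pm$, and write $\Delta$ for the forward difference. The subproblems are strongly convex, so the iteration is equivalent to
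$$\nabla_xf(x^+,y)+\mu_1x^++A^T\lambda+\rho Lx+G\Delta x=0,\tag{2}$$
$$\Delta\lambda=\beta Ax^+,\tag{3}$$
$$\nabla_yf(x^+,y^+)+my^++Q\Delta y=0.\tag{4}$$

### B. Convergence Analysis

**Assumption 1.** $\mathcal G$ is connected, and (P1) has a solution. Existence is automatic when $\mu_1>0$.

**Assumption 2.** Each $f_i$ is jointly convex and has a $C_i$-Lipschitz gradient, with $C_i>0$.

Let $D_i(a,b)=f_i(a)-f_i(b)-\langle\nabla f_i(b),a-b\rangle$.

**Lemma 1** ([17, Theorem 2.1.5]). *For all $a,b$,*
$$\frac1{2C_i}\|\nabla f_i(a)-\nabla f_i(b)\|^2\le D_i(a,b)\le\frac{C_i}2\|a-b\|^2.\tag{5}$$

Write $u=(x,y,\lambda)$, and fix a Karush–Kuhn–Tucker (KKT) point $u^*$ with $\lambda^*\in\operatorname{range}A$. A run has *time constant at most $T\ge1$* if
$$\limsup_k\|u^k-u^*\|^{1/k}\le1-1/T.$$
Asymptotically, at most $T\log(1/\varepsilon)$ iterations then give accuracy $\varepsilon$.

We use two reductions. First, replacing $u$ by $u-u^*$ and $f_i$ by $D_i(z_i^*+\cdot\,,z_i^*)$ preserves (2)–(4). In the convergence proofs we therefore assume
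$$u^*=0,\qquad f_i(0)=0,\qquad\nabla f_i(0)=0,\qquad\lambda^k\in\operatorname{range}A.$$
Second, counterexamples may start from any $\lambda^0\in\operatorname{range}A$. Adding the linear function $\langle\lambda^0,Ax\rangle$ to $f$ gives a run with zero initial multiplier and the same errors.

Our first condition asks for numbers $\sigma_i>0$ such that
$$S:=G-\frac{2+\gamma}4\rho L\succeq\operatorname{blkdiag}(\sigma_iI),\qquad K_i:=\frac{\sigma_i+\zeta_i+C_i/2}{\gamma}+\frac{\zeta_i^2}{2C_i}>\frac{C_i^2}{4m}.\tag{6}$$
Define
$$q=\frac1\gamma-\frac12,\qquad \eta=1-\max_i\frac{C_i}{2\sqrt{mK_i}},\qquad \nu=\lambda+q\beta Ax,\qquad z^\circ=(x^+,y),$$
and put $E_i=D_i(z_i^\circ,z_i^+)$ and $E=\sum_iE_i$. For $k\ge1$ we use the nonnegative quantities
$$\begin{aligned}
R&=\sum_i\Big(\frac{m\zeta_i}{2C_i}\|y_i\|^2+\frac{\sigma_i\zeta_i}{\gamma C_i}\|\Delta y_i^-\|^2\Big),\\
V&=\frac{\|\nu\|^2}{2\beta}+\frac12\|x\|_S^2+\frac12\|y\|_Q^2+qF(z)+m\|y\|^2+(1-\eta)R,\\
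W&=\mu_1\|x^+\|^2+\frac{q\mu_1}2\|\Delta x\|^2+m\|y\|^2+\frac1\gamma\big(\|\Delta x\|_S^2+\|\Delta y\|_Q^2+E\big)+f(z^+).
\end{aligned}$$

**Lemma 2.** *Under (6), $V^k-V^{k+1}\ge\eta W^k$ for all $k\ge1$.*

*Proof.* This is proved in Appendix A. ∎

**Theorem 1 (Convergence under a local condition).** *Under Assumptions 1 and 2 and condition (6), the sequence $u^k$ converges to a KKT point of (P1).*

*Proof.* This is proved in Appendix B. ∎

**Proposition 1.** *Condition (1) implies (6). Condition (6) also holds if, for every $i$, $\sigma_i:=\tau_i-\gamma\rho d_i/2>0$ and at least one of the following is true:*
$$\zeta_i\ge\frac{C_i^{3/2}}{\sqrt{2m}},\qquad\gamma\le\frac{2m}{C_i},\qquad\sigma_i\ge\frac{\gamma C_i^2}{4m}.$$

*Proof.* By Cauchy–Schwarz, $\|Ax\|^2\le(\sum_i\epsilon_i)\sum_id_i\|x_i\|^2/\epsilon_i$. Hence (1) gives $G\succ\rho L/(2-\gamma)\succeq(2+\gamma)\rho L/4$. It also gives $K_i>\zeta_i/2>C_i^2/(2m)$. The second claim follows from $L\preceq2\operatorname{blkdiag}(d_iI)$ and the definition of $K_i$. ∎

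These alternatives do not involve $N$, and the last two allow $\zeta_i=0$.

**Corollary 1 (Linear rate).** *Assume in addition that $\mu_1>0$. Let $\bar t,\bar\zeta,\bar C$ be the maxima of $t_i,\zeta_i,C_i$, and put*
$$\underline\mu=\min\{\mu_1,m,C_1,\dots,C_N\},\qquad\ell=\frac{s_2\min_it_i}{\bar t},\qquad T_0=\frac1\gamma+\frac{\bar t+\bar\zeta}{\underline\mu}+\frac{\bar C+\mu_1}{\beta\ell}.$$
*There is an absolute constant $c$ such that $V^{k+j}\le V^k/2$ whenever $k\ge1$ and $j\ge cT_0/\eta$. In particular, the time constant is $\lesssim T_0/\eta$.*

*Proof.* This is proved in Appendix B. ∎

## III. Network-Aware Tuning and the Optimal Rate

In this section $C_i=C$ for all $i$, and $\kappa=C/m$.

### A. A Condition Independent of the Regularization

The error caused by the stale private block can destabilize only slow oscillations. A spectral gap keeps the oscillations of the network fast. To exploit this, we compare each iterate with a weighted average of earlier iterates, using the following weights.

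**Lemma 3.** *Let $0<\epsilon\le\alpha$ and $0<\theta\le1$, with $\alpha/\theta$ below a sufficiently small absolute constant. Put $r=(1+2\epsilon)^{-1/2}$. There are summable $h_j\ge0$ such that $\Phi(\omega)=\sum_{j\ge1}h_j(1-r^j\mathrm e^{-\mathrm ij\omega})$ has the following properties on $[0,\pi]$.*

(a) $\displaystyle \operatorname{Re}\Phi\gtrsim\frac\epsilon\alpha+\frac{\omega^2}{\alpha^2+\omega^2}$ *and* $\displaystyle|\Phi|^2\lesssim\frac{\epsilon^2+\omega^2}{\alpha^2+\omega^2}$.

(b) $\displaystyle0\le\operatorname{Im}\Phi\lesssim\frac{\alpha\omega}{\alpha^2+\omega^2}$, *and the matching lower bound holds for $\omega\le\theta/2$.*

(c) $\operatorname{Im}\Phi\lesssim\alpha^2/\theta^2$ *for $\omega\ge2\theta$.*

*Proof.* This is proved in Appendix C. ∎

**Theorem 2 (Convergence under a spectral condition).** *There is an absolute constant $c_0$ with the following property. Suppose that Assumptions 1 and 2 hold, that $\mu_1=m\le C$, and that*
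$$\gamma=1,\qquad t_i=\zeta_i=t,\qquad2\rho s_N\le t,\qquad\rho s_2t^3\ge c_0C^4.\tag{7}$$
*Then Algorithm 1 converges with time constant $\lesssim t/m+C/(\rho s_2)$.*

*Proof.* This is proved in Appendix D. ∎

### B. Lower Bounds

Now let $\mathcal G$ be connected and vertex-transitive, of degree $d$. Examples are rings, tori, hypercubes and complete graphs. The agents use common parameters $\tau_i=\tau$ and $\zeta_i=\zeta$. Put
$$t=\tau+\rho d,\qquad M=t+\zeta+\frac C4,\qquad\bar s(\Omega)=\frac{M\Omega^2}{\rho(\gamma+\Omega^2)}.$$
We say that Algorithm 1 *can fail* if it has a nonconvergent run for some $n$ and some losses satisfying Assumptions 1 and 2.

**Lemma 4.** *There is an absolute constant $\varepsilon_0\in(0,1/4]$ with the following property. Let $\mu_1\le m$. Algorithm 1 can fail if some $\Omega>0$ and some Laplacian eigenvalue $s\ge\bar s(\Omega)$ satisfy*
$$\max\Big\{m,\ \frac{M\Omega^2}\gamma,\ \frac{\zeta^2\Omega^2}C,\ \frac{\beta M(s-\bar s(\Omega))}C\Big\}\le\varepsilon_0C\Omega.\tag{8}$$

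*Proof.* This is proved in Appendix E. ∎

**Proposition 2 (Sharpness of both conditions).** *Let $\mu_1\le m$.*

(a) *Let $\sigma>0$, $\zeta\ge0$ and $\gamma\in(0,2)$ be such that the number $K$ in (6) is at most $\varepsilon_0^2C^2/(2m)$. Then there are $\rho,\tau$ with $S\succeq\sigma I$ for which Algorithm 1 can fail.*

(b) *Let the first three conditions of (7) hold, with $t\ge C$ and $3\rho s_2t^3\le\varepsilon_0^2C^4$. Then Algorithm 1 can fail for all sufficiently small $m$.*

*Proof.* (a) Take $\Omega=m/(\varepsilon_0C)$ and $\tau=\sigma+\gamma\rho d/2$. Then $2K\Omega\le\varepsilon_0C$. Since $K\ge C/(2\gamma)$, we get $\Omega\le\varepsilon_0\gamma$ and $\Omega^2\le\gamma/8$.

The equation $\bar s(\Omega)=s_N$ reads
$$\rho s_N(\gamma+\Omega^2)=\Omega^2\big(\sigma+\zeta+C/4+(1+\gamma/2)\rho d\big).$$
It has a solution $\rho>0$ because $d\le s_N$. This solution satisfies $\rho s_N\le M/8$, so $M\le2(\sigma+\zeta+C/4)$. Thus $M/\gamma$ and $\zeta^2/C$ are at most $2K$, and (8) holds.

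(b) Take $\Omega^2=\rho s_2/(M-\rho s_2)$, so that $\bar s(\Omega)=s_2$. Since $2t\le M\le9t/4$, we have $M^2\Omega^2\le3t\rho s_2\le\varepsilon_0^2C^4/t^2$. This bounds the second and third entries of (8). The fourth is zero, and the first is admissible for small $m$. ∎

Let $T^\star$ be the infimum of the numbers $T$ for which some common parameters $\rho>0$, $\gamma\in(0,2)$, $\tau,\zeta\ge0$ give time constant at most $T$ for all $n$, all losses satisfying Assumption 2, and all starting points.

**Theorem 3 (Optimal rate of Algorithm 1).** *Let $\mu_1=m\le C$. On every connected graph, the parameters*
$$t=\max\big\{(2c_0\chi)^{1/4}C,\ \sqrt{Cm\chi}\big\},\quad\gamma=1,\quad\rho=\frac t{2s_N},\quad\tau_i=t-\rho d_i,\quad\zeta_i=t$$
*give time constant $\lesssim\kappa\chi^{1/4}+\sqrt{\kappa\chi}$. On every connected vertex-transitive graph,*
$$T^\star\asymp\kappa\chi^{1/4}+\sqrt{\kappa\chi}.$$

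*Proof.* This is proved in Appendix F. ∎

## IV. Comparison and Discussion

Consider the vertex-transitive setting of Theorem 3, with common parameters that obey (1). Then $\zeta>C^2/m$ and $t>\rho dN/2\ge\rho s_NN/4$. By (18) in Appendix F, the worst-case time constant is $\gtrsim\kappa^2+\sqrt{N\kappa\chi}$. The table compares this with the optimum, up to absolute constants.

| Network | Lower bound under (1) | Optimal time constant |
|---|---|---|
| Complete graph, $\chi=1$ | $\kappa^2+\sqrt{N\kappa}$ | $\kappa$ |
| Square torus, $\chi\asymp N$ | $\kappa^2+N\sqrt\kappa$ | $\kappa N^{1/4}+\sqrt{N\kappa}$ |
| Ring, $\chi\asymp N^2$ | $\kappa^2+N^{3/2}\sqrt\kappa$ | $\kappa\sqrt N+N\sqrt\kappa$ |

The mobility-aware Algorithm 2 of [1] is Algorithm 1 applied to the losses $\tilde f_i+\frac{\mu_3}2\sum_jc_{j,i}\|\boldsymbol w^{\rm loc}_{j,i}-x_i-y_i\|^2$. If $\tilde f_i$ is convex with a $\tilde C_i$-Lipschitz gradient, these satisfy Assumption 2 with $C_i=\tilde C_i+2\mu_3\sum_jc_{j,i}$. Our convergence results and upper bounds therefore apply to that algorithm too.

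The lower bounds concern Algorithm 1 with fixed, common parameters. They are not bounds for the problem itself, for which accelerated methods are available [18]. They use the full class of losses in Assumption 2, so least-squares losses, or losses depending only on $x_i+y_i$, may allow faster tuning. We have not optimized $c_0$ or $\varepsilon_0$.

## V. Conclusions

The ADMM of [1] converges linearly in a substantially larger parameter region than (1). Its best worst-case time constant is $O(\kappa\chi^{1/4}+\sqrt{\kappa\chi})$ on every connected network, and this order is exact for identically tuned agents on vertex-transitive networks. We do not know whether the lower bound persists on all graphs with agent-dependent parameters.

## Appendix A: Proof of Lemma 2

Put $g^\circ=\nabla f(z^\circ)$, $g^+=\nabla f(z^+)$, $e=g^+-g^\circ$ and $\bar\nu=(\nu+\nu^+)/2$. By (3),
$$\bar\nu=\lambda+\rho Ax+\tfrac{2+\gamma}4\rho A\Delta x.$$
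Hence (2) and (3) become
$$g_x^\circ+\mu_1x^++A^T\bar\nu+S\Delta x=0,\qquad\Delta\nu=\beta A(x^++q\Delta x).\tag{9}$$

Take the inner product of the first equation with $x^++q\Delta x$, and of (4) with $y^++q\Delta y$, and add. The multiplier term equals $\Delta\|\nu\|^2/(2\beta)$. For the quadratic terms in $x$, and likewise in $y$, use
$$\langle S\Delta x,x^++q\Delta x\rangle=\tfrac12\Delta\|x\|_S^2+\tfrac1\gamma\|\Delta x\|_S^2,$$
$$\langle x^+,x^++q\Delta x\rangle=\|x^+\|^2+\tfrac q2\big(\Delta\|x\|^2+\|\Delta x\|^2\big).$$

For the loss terms, the definition of $E$ gives $\langle g_y^+,\Delta y\rangle=f(z^+)-f(z^\circ)+E$. Convexity gives $\langle g_x^\circ,\Delta x\rangle\ge f(z^\circ)-f(z)$ and $\langle g^\circ,z^\circ\rangle\ge f(z^\circ)$. Therefore
$$\langle g_x^\circ,\Delta x\rangle+\langle g_y^+,\Delta y\rangle\ge\Delta f+E,$$
$$\langle g_x^\circ,x^+\rangle+\langle g_y^+,y^+\rangle=\langle g^\circ,z^\circ\rangle+\langle g_y^+,\Delta y\rangle+\langle e_y,y\rangle\ge f(z^+)+E+\langle e_y,y\rangle.$$
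Since $q+1\ge1/\gamma$, collecting terms yields
$$-\Delta\big(V-(1-\eta)R\big)\ge W-\sum_i\|e_i\|\|y_i\|.\tag{10}$$

We next bound four parts of $W$ from below in terms of $\|e_i\|^2$. Smoothness and (5) give
$$\|\Delta y_i\|^2\ge\frac{\|e_i\|^2}{C_i^2},\qquad E_i\ge\frac{\|e_i\|^2}{2C_i}.$$
By (5), (4) and $2\langle y_i^+,\Delta y_i\rangle\ge\Delta\|y_i\|^2$,
$$f_i(z_i^+)\ge\frac{\|my_i^++\zeta_i\Delta y_i\|^2}{2C_i}\ge\frac{\zeta_i^2\|\Delta y_i\|^2+m\zeta_i\Delta\|y_i\|^2}{2C_i}.$$
Finally, the three-point identity for $D_i$ and (4) at two consecutive steps give
$$\begin{aligned}
\frac{C_i}2\|\Delta x_i\|^2&\ge D_i(z_i^\circ,z_i)=E_i+D_i(z_i^+,z_i)+\langle\nabla f_i(z_i^+)-\nabla f_i(z_i),z_i^\circ-z_i^+\rangle\\
&\ge E_i+\zeta_i\langle\Delta y_i-\Delta y_i^-,\Delta y_i\rangle\ge E_i+\frac{\zeta_i}2\big(\|\Delta y_i\|^2-\|\Delta y_i^-\|^2\big).
\end{aligned}$$

Together with the first part of (6), these bounds imply
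$$W\ge\Delta R+\sum_i\Big(m\|y_i\|^2+\frac{K_i}{C_i^2}\|e_i\|^2\Big)\ge\Delta R+\frac1{1-\eta}\sum_i\|e_i\|\|y_i\|.$$
Applying this to the fraction $1-\eta$ of $W$ in (10) proves the lemma. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

*Theorem 1.* By Lemma 2, $x^k$ is bounded and $W^k\to0$. Thus $y^k$, $\Delta x^k$ and $\mu_1x^k$ tend to zero, and by (5) so do $g^+$ and $e$. Equation (9) gives $A^T\bar\nu^k\to0$. Since $\bar\nu^k\in\operatorname{range}A$, we get $\bar\nu^k\to0$.

Now $\bar\nu^{k+1}-\bar\nu^k=\beta Ax^k+o(1)$, so $Ax^k\to0$ and $\lambda^k\to0$. Hence every cluster point of $u^k$ is a KKT point. Center the problem at one of them. The corresponding $V^k$ is nonincreasing and tends to zero along a subsequence, so the whole sequence converges. ∎

*Corollary 1.* For $\nu\in\operatorname{range}A$, let $B\nu$ be the solution of $Ax=\nu$ with $\sum_it_ix_i=0$. It has the least $G$-norm among all solutions, so $\|B\nu\|^2\le\|\nu\|^2/\ell$. Since $S$ and $G$ agree on $\ker A$, the map $\Pi=BA$ is an $S$-orthogonal projection. Put
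$$\bar x=\frac{x+x^+}2,\qquad h=g_x^\circ+\mu_1x^+,\qquad J=\frac1\beta\langle Sx,B\nu\rangle-\frac1{2\gamma}\|\Pi x\|_S^2.$$
By (5), $S\preceq\bar tI$ and the arithmetic–geometric mean inequality,
$$\|h\|^2\lesssim(\bar C+\mu_1)W,\qquad|J|\le\Big(\sqrt{\frac{\bar t}{\beta\ell}}+\frac1\gamma\Big)V\le T_0V.$$

Take the inner product of the first equation in (9) with $B\bar\nu$. Using
$$\Delta\langle Sx,B\nu\rangle=\langle S\Delta x,B\bar\nu\rangle+\langle S\bar x,B\Delta\nu\rangle,\qquad B\Delta\nu=\beta\Pi(\bar x+\Delta x/\gamma),$$
we obtain
$$\frac{\|\bar\nu\|^2}\beta=-\frac{\langle h,B\bar\nu\rangle}\beta+\|\Pi\bar x\|_S^2-\Delta J\le\frac{\|\bar\nu\|^2}{2\beta}+\frac{\|h\|^2}{2\beta\ell}+\|\bar x\|_S^2-\Delta J.$$
Lemma 2 gives $\sum_{j\ge k}W^j\le V^k/\eta$. Also $\sum_{j\ge k}\|\bar x^j\|_S^2\le V^k+(\bar t/\mu_1)\sum_{j\ge k}W^j$. Summation therefore yields $\sum_{j\ge k}\|\bar\nu^j\|^2/\beta\lesssim T_0V^k/\eta$.

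Since $S\succeq0$, we have $\beta L\preceq2\gamma\bar tI$. With $\gamma q\le1$, equation (9) then gives $\|\nu^+-\bar\nu\|^2/\beta\le2(\bar t/\mu_1)W$. Every term of $V^{j+1}$ other than the multiplier term is $\lesssim T_0(W^j+W^{j+1})$, by the definitions and $\sigma_i\le\bar t$. Consequently,
$$jV^{k+j}\le\sum_{l>k}V^l\lesssim T_0V^k/\eta.$$
This proves the halving claim. The bound on the time constant follows because $V^k$ dominates a fixed positive multiple of $\|u^k\|^2$. ∎

## Appendix C: Proof of Lemma 3

Define
$$c_j=\frac1\pi\int_0^\theta\cot\frac\phi2\,\sin j\phi\,d\phi,\qquad h_j=\alpha(1-\alpha)^jc_j.$$
The integrals over successive half-periods alternate in sign and decrease in size, so $0\le c_j\le2$. With upper limit $\pi$, the expression for $c_j$ equals $1$. The second mean value theorem therefore gives $|1-c_j|\le4/(\pi j\theta)$. Note also that $\epsilon/2\le1-r\le\epsilon$.

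(a) For $1/\alpha\le j\le2/\alpha$ we have $h_j\gtrsim\alpha$, $r^j\gtrsim1$ and $1-r^j\gtrsim\epsilon/\alpha$. Over these $l\asymp1/\alpha$ consecutive integers, the mean of $1-\cos j\omega$ is at least
$$1-\Big|\frac{\sin(l\omega/2)}{l\sin(\omega/2)}\Big|\gtrsim\min\{1,\omega^2/\alpha^2\}.$$
The first bound follows from $1-r^j\cos j\omega=(1-r^j)+r^j(1-\cos j\omega)$. The second follows from
$$|\Phi|\le\sum_jh_j\min\{2,j(\epsilon+\omega)\}\lesssim\min\{1,(\epsilon+\omega)/\alpha\}.$$

(b), (c) Let $\varrho=(1-\alpha)r$, so that $\alpha\le1-\varrho\le2\alpha$. Summing the Poisson kernel gives
$$\operatorname{Im}\Phi=\frac\alpha\pi\int_0^\theta\mathcal K\,d\phi,\qquad\mathcal K=\frac{\varrho(1-\varrho^2)\cot(\phi/2)\sin\phi\,\sin\omega}{|1-\varrho\,\mathrm e^{\mathrm i(\omega-\phi)}|^2\,|1-\varrho\,\mathrm e^{\mathrm i(\omega+\phi)}|^2}\ge0.$$
If one of $\omega,\phi\in[0,\pi]$ is at least twice the other, then $\mathcal K\lesssim\alpha\omega/\max\{\omega,\phi\}^4$. This proves (c).

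Extending the integral to $[0,\pi]$ gives
$$\alpha\sum_j\varrho^j\sin j\omega=\frac{\alpha\varrho\sin\omega}{|1-\varrho\,\mathrm e^{\mathrm i\omega}|^2}\asymp\frac{\alpha\sin\omega}{\alpha^2+\omega^2},$$
which proves the upper bound in (b). For $\omega\le\theta/2$, the added part is $\lesssim\alpha^2\omega/\theta^3$. This is a fraction $O(\alpha/\theta)$ of the whole, and the lower bound follows. ∎

## Appendix D: Proof of Theorem 2

Put $a=C/t$. By (7), $a\le(2c_0)^{-1/4}$ and $S\succeq tI/2$. If $\kappa a^2\le1$, then $K_i\ge t^2/(2C)\ge C^2/(2m)$, and Corollary 1 gives the claim.

Assume from now on that $\kappa a^2>1$, so that $m/t<a^3$. Set
$$\epsilon=\frac m{5t},\qquad r=(1+2\epsilon)^{-1/2},\qquad\theta=\Lambda a^2,\qquad\alpha=\Lambda^2a^3.$$
The absolute constant $\Lambda\ge1$ is fixed in Step 4, and $c_0$ is then taken large in terms of $\Lambda$. Implied constants depend on neither.

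We have $\epsilon\le\alpha$ and $C\alpha=t\theta^2$. For each $b=\rho s_j$ with $j\ge2$, we have $c_0ta^4\le b\le t/2$. Thus the numbers
$$\theta,\qquad\frac\alpha\theta=\Lambda a,\qquad\frac{\alpha^{3/2}}{\theta^2}=\Lambda\sqrt a,\qquad\frac{C\alpha}b=\frac{t\theta^2}b\le\frac{\Lambda^2}{c_0}\tag{11}$$
are as small as we wish. In particular, Lemma 3 applies, and $m\le t\theta\le\sqrt{tb}/2$.

**Step 1: the linear part.** Let
$$w^k=(x^{k+1},y^k),\qquad g^k=\nabla f(w^k),\qquad e^k=\nabla_yf(z^{k+1})-g_y^k.$$
Then $\|e^k\|\le C\|\Delta y^k\|$. Equations (2)–(4) form a linear system with inputs $g,e$ and state $u$, where $\lambda\in\operatorname{range}A$.

The private modes and the consensus mode have eigenvalue $t/(t+m)<r$. A mode with $b=\rho s_j>0$ has characteristic polynomial
$$(t+m)\xi^2-\big(m+2(t-b)\big)\xi+(t-b).$$
Its discriminant $m^2-4b(t-b)$ is negative, so its roots satisfy $|\xi|^2=(t-b)/(t+m)<r^2$. The system therefore has spectral radius below $r$.

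For a sequence $v$, let $\|v\|_r^2=\sum_kr^{-2k}\|v^k\|^2$ and $\hat v=\sum_kv^k\xi^{-k}$, where $\xi=r\mathrm e^{\mathrm i\omega}$. Put $\delta=1-\xi^{-1}$. Apart from the free response to $u^0$, the system reads, mode by mode,
$$\hat w_x=-\hat g_x/Z_b,\qquad\hat w_y=-(\hat g_y+\hat e)/Z_y,\tag{12}$$
$$Z_b=m+(t-b)\delta+b/\delta,\qquad Z_y=(t+m)\xi-t.$$
Here $b=0$ is the consensus mode. Define
$$\Theta(Z)=|Z|^2\operatorname{Re}\Big[\Phi\Big(\frac1Z+\frac1C\Big)\Big]=\operatorname{Re}\Phi\,\Big(\operatorname{Re}Z+\frac{|Z|^2}C\Big)+\operatorname{Im}\Phi\,\operatorname{Im}Z.$$
By conjugate symmetry, it suffices to estimate $\Theta$ for $\omega\in[0,\pi]$.

**Step 2: $\Theta(Z_b)>0$ for every shared mode.** We have $|\delta|\asymp\epsilon+\omega$, $\operatorname{Re}\delta=|\delta|^2/2-\epsilon$ and $\operatorname{Im}\delta\ge0$. Hence
$$\operatorname{Re}Z_b\ge\frac b2+\epsilon\Big(4t-\frac b{|\delta|^2}\Big).\tag{13}$$
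For $b=0$, the claim follows from $\operatorname{Re}Z_0>0$ and $\operatorname{Im}Z_0\ge0$. For $b>0$ there are two cases.

Suppose $4t|\delta|^2\le b$. Both $m$ and $t|\delta|$ are at most $b/(4|\delta|)$, so $|Z_b|\ge b/(2|\delta|)$. By (13), $\operatorname{Re}Z_b\ge-2\epsilon|Z_b|/|\delta|$. Treating $\omega\le\epsilon$ and $\omega>\epsilon$ separately, Lemma 3 gives $\operatorname{Im}\Phi/\operatorname{Re}\Phi\lesssim\alpha/|\delta|$. Therefore, by (11),
$$\Theta(Z_b)\ge\frac{|Z_b|\operatorname{Re}\Phi}{|\delta|}\Big(\frac b{2C}-O(\alpha)\Big)>0.$$

Suppose $4t|\delta|^2>b$. By (11), $|\delta|/\theta$ is large, so $\omega\ge2\theta$ and $\operatorname{Re}\Phi\gtrsim1$. By (13), $\operatorname{Re}Z_b\ge b/2\ge C\alpha$, whence $\operatorname{Re}Z_b+|Z_b|^2/C\ge2\sqrt\alpha\,|Z_b|$. Lemma 3(c) and (11) now give
$$\Theta(Z_b)\ge\big(2\sqrt\alpha\operatorname{Re}\Phi-O(\alpha^2/\theta^2)\big)|Z_b|>0.$$

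By compactness, there is $c_x>0$, possibly depending on the parameters, with $\Theta(Z_b)\ge c_x|Z_b|^2$ for all modes and frequencies.

**Step 3: the private modes.** We claim that, for an absolute constant $c_y>0$,
$$\Theta(Z_y)\ge c_y\big(t\alpha|\Phi|^2+|Z_y|^2/C\big).\tag{14}$$
Write $Z_y=m'+(t+m')(\mathrm e^{\mathrm i\omega}-1)$, where $m'=(t+m)r-t\in[3m/5,m]$. Then
$$|Z_y|^2=m'^2+2t(t+m')(1-\cos\omega)\asymp t^2(\epsilon^2+\omega^2),$$
and $\operatorname{Re}Z_y\ge m'-|Z_y|^2/(2t)$. Since $t\ge C$,
$$\Theta(Z_y)\ge\operatorname{Re}\Phi\,\Big(m'+\frac{|Z_y|^2}{2C}\Big)+t\sin\omega\,\operatorname{Im}\Phi.$$

For $\omega\le\theta/2$, Lemma 3 gives $\Theta(Z_y)\gtrsim t\alpha(\epsilon^2+\omega^2)/(\alpha^2+\omega^2)$. This dominates both terms of (14), since $\alpha/\theta^2=t/C$. For $\omega\ge\theta/2$, it gives $\Theta(Z_y)\gtrsim|Z_y|^2/C\gtrsim t^2\theta^2/C=t\alpha$, while $|\Phi|\lesssim1$. This proves (14).

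**Step 4: combining the linear part with convexity.** Put
$$p^k=w^k-g^k/C,\qquad\psi^k=f(w^k)-\|g^k\|^2/(2C)\ge0,$$
and set $p^l=0$, $\psi^l=0$ for $l<0$. The lower bound in (5) is equivalent to $\langle g^k,p^k-p^l\rangle\ge\psi^k-\psi^l$. The case $l<0$ is the comparison with the origin. Combining $l=k-j$ and the origin, with weights $r^{2j}$ and $1-r^{2j}$, gives
$$\langle g^k,p^k-r^{2j}p^{k-j}\rangle\ge\psi^k-r^{2j}\psi^{k-j}.$$
Thus, for every horizon $\bar k$,
$$\sum_{j\ge1}h_j\sum_{k=0}^{\bar k}r^{-2k}\langle g^k,p^k-r^{2j}p^{k-j}\rangle\ge0.\tag{15}$$

Replace $g^k$ and $e^k$ by zero for $k>\bar k$, and let the linear system run on. This leaves (15) unchanged, preserves $\|e\|_r\le C\|\Delta y\|_r$, and makes all $r$-norms finite. Below, $\Gamma$ denotes constants that arise from the free response and do not depend on $\bar k$.

By Parseval's identity, (15) says that $\int\operatorname{Re}(\Phi\,\hat g^*\hat p)\ge0$, where integrals are means over $[-\pi,\pi]$. Substituting (12),
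$$c_x\|g_x\|_r^2+\int\frac{\Theta(Z_y)}{|Z_y|^2}\|\hat g_y\|^2\le\int\frac{|\Phi|}{|Z_y|}\|\hat g_y\|\|\hat e\|+\Gamma\|g\|_r.$$
By (14) and Young's inequality,
$$c_x\|g_x\|_r^2+\frac{c_y}C\|g_y\|_r^2\le\frac{\|e\|_r^2}{4c_yt\alpha}+\Gamma\|g\|_r.\tag{16}$$

Since $|\xi-1|/|Z_y|\lesssim1/t$, equation (12) also gives $\|e\|_r\le O(a)(\|g_y\|_r+\|e\|_r)+\Gamma$. As $a$ is small, $\|e\|_r^2\le O(a^2)\|g_y\|_r^2+\Gamma$. Now
$$\frac{a^2}{t\alpha}=\frac1{\Lambda^2C}.$$
For a large absolute constant $\Lambda$, the resulting multiple of $\|g_y\|_r^2$ on the right of (16) is at most half of that on the left.

Hence $\|g\|_r$ and $\|e\|_r$ are bounded uniformly in $\bar k$. By Step 1, the original run satisfies $\|u\|_r<\infty$. Its time constant is at most $1/(1-r)\le10t/m$. ∎

## Appendix E: Proof of Lemma 4

**Step 1: the orbit.** Let $\phi_i$ be the normalized $i$-th row of the orthogonal projector onto the $s$-eigenspace of the graph Laplacian. By vertex-transitivity, all rows have the same norm before normalization, so $(L\phi)_i=s\phi_i$. With $\bar s=\bar s(\Omega)$, define the real unit vectors
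$$X_i=\big(\sqrt{1-\bar s/s},\ \sqrt{\bar s/s}\,\phi_i\big).$$
They satisfy $(LX)_i=\bar sX_i+X_i'$, where $X_i'\perp X_i$ and $\|X_i'\|^2=\bar s(s-\bar s)$. We work in $\mathbb C^{N+1}$, regarded as a real space.

Condition (8) gives $\Omega\le4\varepsilon_0\gamma$ and $M\Omega\le2\varepsilon_0C$. Choose a small $\omega>0$ with $2\sin(\omega/2)=\Omega$, and put
$$\delta=1-\mathrm e^{-\mathrm i\omega},\qquad H=(1-\delta)\Big(\rho+\frac\beta\delta\Big)=\rho\,\mathrm e^{-\mathrm i\omega}-\frac\beta2-\mathrm i\,\frac{\beta\sin\omega}{\Omega^2},$$
$$P_x=\mu_1+t\delta+\bar sH,\qquad P_y=m+\zeta\delta.$$
Consider the nonconvergent sequence
$$x^k=y^k=\mathrm e^{\mathrm ik\omega}X,\qquad\lambda^k=(\beta/\delta)Ax^k.$$
It satisfies (3). Fix an agent $i$, and set $z_0=(X_i,\mathrm e^{-\mathrm i\omega}X_i)$ and $z_1=(X_i,X_i)$. Equations (2) and (4) hold for all $k$ provided that each $f_i$ is invariant under multiplication by unit complex numbers and
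$$\nabla_xf_i(z_0)=-P_xX_i-HX_i',\qquad\nabla_yf_i(z_1)=-P_yX_i.\tag{17}$$

**Step 2: the gradients.** Write $[g,z]=z^*g$ and $p=C\Omega/8$. Complete (17) to the vectors
$$g_0=\big(-P_xX_i-HX_i',\ (P_x+p)\mathrm e^{-\mathrm i\omega}X_i\big),\qquad g_1=\big((P_y+p)X_i-HX_i',\ -P_yX_i\big).$$
Then $[g_0,z_0]=[g_1,z_1]=p$.

The definition of $\bar s$ gives $\operatorname{Im}(P_x+P_y)=-\frac C4\sin\omega$. Since $\rho\bar s\le M\Omega^2/\gamma$, condition (8) gives $\operatorname{Re}(P_x+P_y)=O(\varepsilon_0)C\Omega$. Thus
$$P:=P_x+P_y+p=C\Omega\Big(\frac18-\frac{\mathrm i}4+O(\varepsilon_0)\Big).$$
Condition (8) also gives $|P_y|=O(\varepsilon_0)C$ and $|P_y|^2=O(\varepsilon_0)C^2\Omega$. As $|H|\le2\beta/\Omega$, it gives $\|HX_i'\|^2\le4\beta M(s-\bar s)\le4\varepsilon_0C^2\Omega$. Consequently,
$$\|g_j\|^2=O(\varepsilon_0)C^2\Omega,\qquad j=0,1.$$

Let $e=g_1-g_0=\big(PX_i,\,-(P\mathrm e^{-\mathrm i\omega}+P_y\delta)X_i\big)$. Since $z_1-z_0=(0,\delta X_i)$,
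$$\operatorname{Re}[e,z_1-z_0]=\operatorname{Re}(P\delta-P_y\Omega^2)=C\Omega^2\big(\tfrac14+O(\varepsilon_0)\big),\qquad\|e\|^2=C^2\Omega^2\big(\tfrac5{32}+O(\varepsilon_0)\big).$$

**Step 3: a convex loss with these gradients.** Put $a_j=z_j-g_j/C$ and $v=a_1-a_0$. For small $\varepsilon_0$, the real numbers $p_j=[g_j,a_j]=p-\|g_j\|^2/C$ are at least $p/2$. Moreover,
$$\|v\|\le2\Omega,\qquad\operatorname{Re}[e,v]=C\Omega^2\big(\tfrac3{32}+O(\varepsilon_0)\big).$$
For $c>0$ and complex $w$, we have $|c+w|\le c+\operatorname{Re}w+|w|^2/(2c)$. Apply this to $[g_0,a_1]=p_0+[g_0,v]$ and $[g_1,a_0]=p_1-[g_1,v]$. For a sufficiently small absolute $\varepsilon_0$,
$$|[g_0,a_1]|+|[g_1,a_0]|\le p_0+p_1-\operatorname{Re}[e,v]+O(\varepsilon_0)C\Omega^2\le p_0+p_1.$$

We can therefore choose a real $b$ with $|[g_1,a_0]|-p_0\le b\le p_1-|[g_0,a_1]|$. Define
$$h(a)=\max\big\{|[g_0,a]|,\ |[g_1,a]|-b\big\},\qquad f_i(z)=\min_a\Big(h(a)+\frac C2\|z-a\|^2\Big).$$
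At $a_j$, the entry containing $g_j$ attains the maximum, and $[g_j,a_j]>0$. Hence $g_j\in\partial h(a_j)$.

The Moreau envelope $f_i$ is convex, has a $C$-Lipschitz gradient, and satisfies $\nabla f_i(z_j)=g_j$. It inherits the invariance of $h$, so it is minimized at the origin and (P1) has a solution. Thus (17) holds, and the sequence of Step 1 is a run of Algorithm 1. ∎

## Appendix F: Proof of Theorem 3

*Upper bound.* The stated parameters satisfy (7), and $\tau_i>0$ because $d_i\le s_N$. Theorem 2 gives time constant $\lesssim t/m+C\chi/t\lesssim\kappa\chi^{1/4}+\sqrt{\kappa\chi}$.

*Lower bound.* Suppose that some common parameters guarantee time constant at most $T$. We first show, using three quadratic instances, that
$$T\ge1+\frac{\max\{t,\zeta\}}m,\qquad T\ge\frac\kappa4,\qquad\beta s_2\ge\frac C{4T}.\tag{18}$$

For $f_i=0$, the consensus and private modes contract by the factors $t/(t+m)$ and $\zeta/(\zeta+m)$. This gives the first bound.

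For $n=1$ and $f_i=\frac C4(x_i-y_i)^2$, start from $x_i=y_i=1$. The agents remain in agreement, and each block update multiplies $\min\{x_i,y_i\}$ by at least $C/(C+2m)$. Hence $1-1/T\ge(C/(C+2m))^2\ge1-4/\kappa$, which is the second bound.

For $f_i=\frac C2x_i^2$, put $C'=C+m$. The mode $s_2$ has characteristic polynomial
$$\Psi(\xi)=(\xi-1)\big((C'+t)\xi-t+\rho s_2\big)+\beta s_2\xi.$$
We have $\Psi(1)>0$, and a root in $(1-1/T,1)$ would give a run that converges too slowly. Thus $\Psi(1-h)>0$ for $h=1/(2T)$, which implies $\beta s_2\ge h\big(C'-h(C'+t)\big)$. The first bound gives $h(C'+t)\le C'/2$, and the third bound follows.

Since $s_N\le2d$ and $\tau\ge0$, we have $\rho s_2\le2t/\chi$. With (18), this yields
$$M\le3mT,\qquad\rho s_2\le\frac{2M}\chi,\qquad\gamma\ge\frac{C\chi}{8TM},\qquad T\ge\frac{\sqrt{\kappa\chi}}4.\tag{19}$$

It remains to exclude $T\le\varepsilon\kappa\chi^{1/4}$ for a small absolute constant $\varepsilon$. Assume this inequality, and put $Y=M/C$. Then (19) gives
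$$\tfrac14\le Y\le3\varepsilon\chi^{1/4},\qquad T^2\le\varepsilon^2\kappa^2\sqrt\chi\le4\varepsilon^2\kappa^{3/2}T.$$
For small $\varepsilon$, it follows that $\chi\ge4$ and $\rho s_2\le M/2$. Define
$$\Omega_1=\frac{\varepsilon_0\gamma}Y,\qquad\Omega_2=\Big(\frac{\beta s_2}{M-\rho s_2}\Big)^{1/2},\qquad\Omega=\min\{\Omega_1,\Omega_2\}.$$
The function $\bar s$ is increasing and $\bar s(\Omega_2)=s_2$, so $\bar s(\Omega)\le s_2$. By (18) and (19), $\kappa/(12T^2)\le\Omega_2^2\le8/\chi$. We check the four entries of (8) with $s=s_2$, each divided by $C\Omega$.

1. The first is $1/(\kappa\Omega)$, and
$$(\kappa\Omega_2)^2\ge\frac1{192\varepsilon^4},\qquad\kappa\Omega_1\ge\frac{\varepsilon_0\kappa\chi}{8TY^2}\ge\frac{\varepsilon_0}{72\varepsilon^3}.$$
2. The second is $Y\Omega/\gamma\le\varepsilon_0$.
3. The third is at most $Y^2\Omega_2\le9\sqrt8\,\varepsilon^2$.
4. The fourth vanishes if $\Omega=\Omega_2$. Otherwise it is at most
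$$\frac{\beta Ms_2}{C^2\Omega_1}\le\frac{2Y^3}{\varepsilon_0\chi}\le\frac{54\varepsilon^3}{\varepsilon_0}.$$

For small $\varepsilon$, all four are at most $\varepsilon_0$. Lemma 4 then gives a nonconvergent run, a contradiction. Hence $T>\varepsilon\kappa\chi^{1/4}$, and together with (19) this proves the lower bound. ∎
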